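\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\matT}{\mathcal{T}}
\newcommand{\matL}{\mathcal{L}}
\newcommand{\matS}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Winding numbers and exceptional points in the spectrum of integrate-and-fire populations with refractoriness}
\author{Claude}
\date{Autonomous unpublished manuscript}

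\begin{document}
\maketitle

\begin{abstract}
Spectral decompositions of neuronal population dynamics become singular at exceptional points, where eigenvalues of the Fokker--Planck operator coalesce. We ask which coalescences are possible.
We consider uncoupled integrate-and-fire neurons with stationary white-noise input, an arbitrary $C^1$ leak on a bounded voltage interval with a reflecting lower barrier, a single reset value and a fixed refractory period $\tau_0\ge0$.
We prove that every non-real eigenvalue is simple and that every real eigenvalue has algebraic multiplicity at most three. The value three is attained.
Both bounds follow from an oscillation theorem: the spectrum splits into finite families labelled by a winding number, and each family contains at most one conjugate pair or one defective eigenvalue, never both.
We count each family exactly and, under an explicit sign condition, give a formula for the refractory period at which it first oscillates.
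For the leaky integrate-and-fire neuron in this setting, the spectrum is real if and only if $\tau_0=0$ and the mean input does not exceed the midpoint between reset and threshold.
Examples with constant drift show that increasing $\tau_0$ can turn an oscillatory pair back into real modes, and that the slowest mode can have arbitrarily large winding number.
\end{abstract}

\section{Introduction}

In the diffusion approximation, a large homogeneous population of integrate-and-fire neurons is described by the density $p_t(v)$ of its membrane potentials \cite{AV,KMS,MD}.
Between spikes each potential obeys $dV_t=[A(V_t)+\mu]\,dt+\sqrt{2D}\,dB_t$ on $(\alpha,\theta)$ and is reflected at $\alpha$.
A neuron that reaches the threshold $\theta$ fires, stays silent for a time $\tau_0$, and restarts from the reset value $H$.
Time is measured in membrane time constants. Throughout the paper we assume
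\begin{equation}\label{eq:ass}
 -\infty<\alpha\le H<\theta<\infty,\qquad A\in C^1([\alpha,\theta],\bbR),\qquad \mu\in\bbR,\quad D>0,\quad \tau_0\ge0 .
\end{equation}

Falorsi, Vinci and Mattia \cite{FVM} made this dynamics Markovian by adjoining the density $p^r$ of refractory neurons on $(0,\tau_0)$.
With the flux $\matS p=(A+\mu)p-Dp'$, their evolution operator is
\begin{equation}
 \matT(p,p^r)=(-\partial_v\matS p,\,-\partial_\tau p^r),
\end{equation}
where $p$ is continuous at $H$ and
\begin{equation}
 \matS p(\alpha)=0,\quad p(\theta)=0,\quad \matS p(\theta)=p^r(0),\quad \matS p(H^+)-\matS p(H^-)=p^r(\tau_0).
\end{equation}
When $\tau_0=0$ the outgoing flux is reinjected at once.
Let $\matL^*=D\partial_v^2+(A+\mu)\partial_v$, and let $\psi(v,s)$ solve $\matL^*\psi=s\psi$ with $\psi(\alpha,s)=1$ and $\psi'(\alpha,s)=0$.
We use the following facts from \cite[Section 3]{FVM}. The spectrum of $\matT$ is the zero set of the entire function
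\begin{equation}\label{eq:Delta}
 \Delta(s)=\psi(\theta,s)-e^{-\tau_0s}\psi(H,s).
\end{equation}
Each eigenvalue $\lambda$ has geometric multiplicity one, its algebraic multiplicity is its order as a zero of $\Delta$, and its adjoint eigenfunction is $\big(\psi(v,\lambda),\,\psi(\theta,\lambda)e^{\lambda\tau}\big)$.
Below, multiplicity always means algebraic multiplicity.

\subsection{Degeneracies of the spectral decomposition}

Low-dimensional firing rate models are obtained by projecting the density on a few eigenfunctions \cite{ALBO,MD,PGS}.
The projections contain the factor $1/\Delta'(\lambda)$, so they fail at multiple eigenvalues, which are necessarily defective.
In \cite{FVM} such exceptional points are identified with the places where two real eigenvalues merge into a conjugate pair, and Jordan chains of arbitrary length are constructed to handle them.
The numerical spectra of the leaky integrate-and-fire (LIF) neuron reported there show two kinds of branches: real ones, and mixed ones that undergo this transition.
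For $\tau_0=0$ the transitions are observed at $\mu>(H+\theta)/2$ \cite{FVM,MV}.

This raises a question that seems not to have been asked. \emph{Which coalescences can actually occur? Can two oscillatory modes collide, and how long can a Jordan chain be?}
Counting parameters suggests no restriction. A non-real double eigenvalue costs two real conditions and a real quadruple one costs three, while the whole function $A$ is at our disposal.
Renewal theory gives no restriction either. Away from the zeros of $\psi(\theta,\cdot)$, the characteristic equation says that the Laplace transform of the interspike interval law equals one \cite{PGS,VM}. For a general law such an equation can have non-real double roots: $\frac34e^{-2s}+\frac14e^{-3s}=1$ has one at $s=-\log2+i\pi$.

The closest results concern constant coefficients or finite cycles.
For constant drift and $\alpha=H$, the real-to-complex transition was analyzed in \cite{MD}.
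Brownian motion that jumps into an interval from both endpoints has real spectrum \cite{LLR}, and for a single jump target the multiplicities are one or three \cite{KK}.
For that two-sided problem with variable coefficients, Yan and Shi \cite{YS} identify the multiplicity with the order of a zero of the characteristic function, without giving a general bound.
In monotone cyclic feedback systems \cite{MS} and in Markov chains on a single cycle \cite{KOI}, the eigenvalues come in pairs ordered by real part, and Kolchinsky, Ohga and Ito \cite{KOI} label these pairs by a winding number.
The state space of $\matT$ is a cycle with the tail $(\alpha,H)$ attached. We will see that the tail destroys both the pairing and the ordering.

In this work we answer the question for every model satisfying \eqref{eq:ass}.
In Section~\ref{sec:phase} we attach a winding number to each eigenvalue.
In Section~\ref{sec:structure} we count the eigenvalues with a given winding number and show that exceptional points are real and of order at most three, a sharp bound.
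In Section~\ref{sec:transitions} we locate the real-to-complex transitions, prove that $(H+\theta)/2$ is the exact threshold for LIF neurons without refractoriness, and show that winding numbers need not order the timescales.

\section{Counting turns around the reset loop}\label{sec:phase}

We first express $\Delta$ through self-adjoint problems. Standard Sturm--Liouville theory \cite[Chapter 5]{Te} is used freely.

\subsection{Three auxiliary spectra}

Put $w(v)=\exp\int_\alpha^v(A+\mu)/D$, so that $\matL^*f=Dw^{-1}(wf')'$. We list in increasing order the eigenvalues of $-\matL^*$ for three problems:
\begin{itemize}
\item $(a_j)_{j\ge1}$ on $(\alpha,\theta)$, with a Neumann condition at $\alpha$ and a Dirichlet condition at $\theta$;
\item $(b_j)_{j\ge1}$ on $(\alpha,H)$, with a Neumann condition at $\alpha$ and a Dirichlet condition at $H$ (this list is empty if $\alpha=H$);
\item $(d_k)_{k\ge1}$ on $(H,\theta)$, with Dirichlet conditions at both ends and eigenfunctions $\chi_k$.
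\end{itemize}
All of them are positive and simple. We set $d_0=-\infty$ and define
\begin{equation}\label{eq:defs}
 \xi(t)=\#\{j:a_j<t\}-\#\{j:b_j<t\},\qquad
 E(s)=\frac{\psi(\theta,s)}{\psi(H,s)},\qquad
 c_k=\log\left|\frac{w(H)\chi_k'(H)}{w(\theta)\chi_k'(\theta)}\right| .
\end{equation}
None of these objects depends on $\tau_0$. The numbers $d_k$ and $c_k$ depend only on $D$ and on the drift between reset and threshold.

\begin{lemma}\label{lem:xi}
The function $\xi(t)$ counts the zeros of $\psi(\cdot,-t)$ in $[H,\theta)$. Moreover:
\begin{enumerate}
\item A number that belongs to two of the three lists belongs to all three. We call such a number \emph{resonant}.
\item $\xi\in\{k,k+1\}$ on $(d_k,d_{k+1})$ for $k\ge0$, and $\xi=k$ in a neighborhood of $d_k$ for $k\ge1$.
\item For $k\ge1$, $E$ is holomorphic at $-d_k$ and $(-1)^kE(-d_k)\ge e^{c_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
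By the oscillation theorem, the two terms of $\xi(t)$ count the zeros of $\psi(\cdot,-t)$ in $(\alpha,\theta)$ and in $(\alpha,H)$. This gives the first assertion.

If $t$ is both an $a_j$ and a $b_i$, then $\psi(\cdot,-t)$ is a Dirichlet eigenfunction on $(H,\theta)$.
At $s=-d_k$ the Wronskian $w(\psi\chi_k'-\psi'\chi_k)$ is constant and $\chi_k$ has $k-1$ interior zeros. Hence
\begin{equation}\label{eq:wronsk}
 \psi(\theta,-d_k)=(-1)^ke^{c_k}\,\psi(H,-d_k).
\end{equation}
These two observations prove statement 1.

For $d_k<t<d_{k+1}$, a nontrivial solution of $\matL^*\chi=-t\chi$ with $\chi(H)=0$ has exactly $k+1$ zeros $H=v_0<\dots<v_k$ in $[H,\theta]$.
By the separation theorem, $\psi(\cdot,-t)$ has exactly one zero in each $[v_{i-1},v_i)$ and at most one in $[v_k,\theta)$. Thus $\xi(t)\in\{k,k+1\}$.
By statement 1, $\xi$ is constant near $d_k$, and its value there lies in $\{k-1,k\}\cap\{k,k+1\}$. This proves statement 2.

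If $d_k$ is not resonant, statement 3 holds with equality by \eqref{eq:wronsk}.
If it is resonant, we integrate the identity $[Dw(\psi\,\partial_s\psi'-\psi'\partial_s\psi)]'=w\psi^2$. At any zero $v$ of $\psi$ this gives $-Dw\psi'\partial_s\psi=\int_\alpha^vw\psi^2$.
Since $\psi(\cdot,-d_k)$ is proportional to $\chi_k$ on $[H,\theta]$,
\[
 E(-d_k)=\frac{\partial_s\psi(\theta,-d_k)}{\partial_s\psi(H,-d_k)}
 =(-1)^ke^{c_k}\,\frac{\int_\alpha^\theta w\psi^2}{\int_\alpha^Hw\psi^2},
\]
and the last ratio exceeds one.
\end{proof}

So $\xi$ jumps up by one at each non-resonant $a_j$, where $E(-t)$ has a zero. It jumps down by one at each non-resonant $b_j$, where $E(-t)$ has a pole. It has no other jumps.

\subsection{Definition of the phase function}

The functions $\psi(\theta,\cdot)$ and $\psi(H,\cdot)$ are entire of order at most $1/2$, have simple zeros, and equal $1$ at the origin.
Hadamard's theorem gives $\psi(\theta,s)=\prod_j(1+s/a_j)$ and $\psi(H,s)=\prod_j(1+s/b_j)$, with $\sum_j1/a_j<\infty$ and $\sum_j1/b_j<\infty$.
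On $\bbC\setminus(-\infty,0]$ we define the \emph{phase}
\begin{equation}\label{eq:Phi}
\begin{split}
 \Phi(s)&=\tau_0s+\sum_j\log\Big(1+\frac s{a_j}\Big)-\sum_j\log\Big(1+\frac s{b_j}\Big)\\
 &=\tau_0s+\int_0^\infty\Big(\frac1t-\frac1{t+s}\Big)\xi(t)\,dt ,
\end{split}
\end{equation}
with principal logarithms. Note that $\int_0^\infty\xi(t)t^{-2}dt<\infty$. We have $e^{\Phi(s)}=e^{\tau_0s}E(s)$ and
\begin{equation}\label{eq:factor}
 \Delta(s)=e^{-\tau_0s}\,\psi(H,s)\,\big(e^{\tau_0s}E(s)-1\big).
\end{equation}
Let $\bbC_+$ be the open upper half-plane. If $\xi$ has no jump at $t$, then as $s\to-t$ in $\bbC_+$,
\begin{equation}\label{eq:bv}
 \Phi(s)\to R(t)+i\pi\xi(t),\qquad R(t):=\log|E(-t)|-\tau_0t .
\end{equation}
At an upward jump of $\xi$ both $\Re\Phi$ and $R$ tend to $-\infty$. At a downward jump they tend to $+\infty$.

\begin{lemma}\label{lem:proper}
$\Im\Phi>0$ on $\bbC_+$, and $|\Phi(s)|\to\infty$ as $s\to\infty$ in $\bbC_+$.
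\end{lemma}

\begin{proof}
For $s\in\bbC_+$ the kernel $1/t-1/(t+s)$ has positive imaginary part, and it has positive real part if $\Re s\ge0$.
Lemma~\ref{lem:xi} gives $\xi(t)\ge\#\{k:d_k<t\}$. Therefore $\Im\Phi(s)\ge\sum_k\arg(d_k+s)>0$.
If $\Re s\le0$, every $k$ with $d_k\le|s|$ contributes at least $\pi/4$ to this sum.
If $\Re s\ge0$, the same comparison gives $\Re\Phi(s)\ge\log|1+s/d_1|$.
\end{proof}

By \eqref{eq:factor}, a point $\lambda\in\bbC_+$ is an eigenvalue exactly when $\Phi(\lambda)=2\pi in$ for some integer $n\ge1$.
To interpret $n$, note that $\psi(v,s)\neq0$ for $s\notin(-\infty,0]$, and that
\begin{equation}\label{eq:winding}
 \Phi(s)=\tau_0s+\int_H^\theta\frac{\psi'(v,s)}{\psi(v,s)}\,dv .
\end{equation}
Indeed, both sides are holomorphic logarithms of $e^{\tau_0s}E(s)$ and are real for $s>0$.
So $n$ is the number of turns that the adjoint eigenfunction makes around the origin along the loop that runs from $H$ to $\theta$ and returns through the refractory compartment.

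\begin{definition}
Let $J_0=(-\infty,d_1)$ and $J_n=[d_{2n-1},d_{2n+1})$ for $n\ge1$.
The \emph{family} $\Sigma_n$ of winding number $n$ consists of the non-real eigenvalues with $\Phi(\lambda)=\pm2\pi in$ and the real eigenvalues with $-\lambda\in J_n$.
We write $r_n=\#\{j:b_j\in J_n\}$.
\end{definition}

The families partition the spectrum.

\begin{remark}
The ingredients of this section are classical for hitting times, since $e^{-\Phi}$ is the Laplace transform of the interspike interval.
The product formula is found in Kent \cite{Ke}. The bounds on $\xi$ are a form of Yamazato's factorization \cite{Ya}, which was used in \cite{JS} to prove that hitting densities are bell-shaped. That $\xi-k$ changes sign at most once for each integer $k$ is Kwa\'snicki's level-crossing condition \cite{Kw}.
We apply this condition to the roots of $e^{\Phi}=1$, one even level at a time.
\end{remark}

\section{Structure of the spectrum}\label{sec:structure}

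Fix $n\ge1$, and write $k=2n$ and $d=d_k$. Let $U$ be the interior of $\{t:\xi(t)=k\}$. By Lemma~\ref{lem:xi}, $d\in U\subset(d_{k-1},d_{k+1})$.
Let $m$ be the number of $b_j$ in $(d_{k-1},d)\cup(d,d_{k+1})$.

On $(d_{k-1},d)$ the function $\xi$ alternates between $k-1$ and $k$, and on $(d,d_{k+1})$ it alternates between $k$ and $k+1$. In both intervals it starts at the lower value and ends at the higher one.
Hence $U$ has $m+1$ components:
\begin{itemize}
\item the \emph{central} interval $I_n$, which contains $d$ and lies between two upward jumps, so that $R\to-\infty$ at both ends;
\item $m$ \emph{lateral} intervals, each between jumps of opposite directions, so that $R\to-\infty$ at one end and $R\to+\infty$ at the other.
\end{itemize}
Let $\Omega=(\bbC\setminus\bbR)\cup(-U)$, which is open and connected.

\begin{lemma}\label{lem:rep}
The function $\Phi-2\pi in$ extends holomorphically from $\bbC_+$ to $\Omega$. The extension is
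\begin{equation}\label{eq:rep}
 F(s)=R(d)+(s+d)\left(\tau_0+\int_{\bbR}\frac{\rho(t)}{t+s}\,dt\right),\qquad \rho(t)=\frac{\xi(t)-k}{t-d}\ge0 .
\end{equation}
It satisfies $F(\bar s)=\overline{F(s)}$, and $F(-t)=R(t)$ for $t\in U$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:xi}, $\rho\ge0$. It vanishes on $U$ and is positive for $t<0$, where $\xi=0$. Also $\int\rho(t)(1+|t|)^{-1}dt<\infty$.
So \eqref{eq:rep} defines a holomorphic function on $\Omega$ with the stated symmetry.
For $s,s'\in\bbC_+$ we have $\int_\bbR(t+s)^{-1}(t+s')^{-1}dt=0$. We may therefore subtract the constant $k$ from $\xi$ in \eqref{eq:Phi}, and obtain
\[
 \Phi(s)-\Phi(s')=(s-s')\left(\tau_0+\int_\bbR\frac{\xi(t)-k}{(t+s)(t+s')}\,dt\right).
\]
Now let $s'\to-d$. Dominated convergence applies because $\xi-k$ vanishes near $d$, and $\Phi(s')\to R(d)+2\pi in$ by \eqref{eq:bv}.
This proves \eqref{eq:rep} on $\bbC_+$. The last assertion follows from \eqref{eq:bv}.
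\end{proof}

\begin{lemma}\label{lem:count}
$F$ has exactly $m+2$ zeros in $\Omega$, counted with multiplicity. If $R(d)>0$, they are real, simple and different from $-d$.
\end{lemma}

\begin{proof}
Take a real number $c<R(d)$. By \eqref{eq:rep},
\[
 \frac{F(s)-c}{s+d}=\frac{R(d)-c}{s+d}+\tau_0+\int_\bbR\frac{\rho(t)}{t+s}\,dt .
\]
This function has nonzero imaginary part off the real axis, and negative derivative at the real points of $\Omega\setminus\{-d\}$.
On each of the $m+2$ components of $U\setminus\{d\}$ the function $R-c$ changes sign.
So $F=c$ has exactly $m+2$ solutions, and they are real, simple and different from $-d$.

It remains to show that the number of solutions of $F=c$ does not depend on $c\in\bbR$.
Let $K\subset\bbR$ be compact. The set $F^{-1}(K)$ is bounded by Lemma~\ref{lem:proper}.
It cannot accumulate at a point $-t\notin\Omega$. Indeed, either $\xi$ jumps at $t$ and $|\Re F|\to\infty$, or $\xi$ is constant near $t$ and $|\Im F|\to\pi|\xi(t)-k|\ge\pi$.
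Thus $F^{-1}(K)$ is a compact subset of $\Omega$. By Rouch\'e's theorem the number of solutions is locally constant in $c$, hence constant.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $G(s)=(s+d)F(s)$. The zeros of $G$ in $\Omega$, listed with multiplicity, contain no sublist $z_1,\bar z_1,z_2,\bar z_2$. Here $z_1$ and $z_2$ may be real and may coincide.
\end{lemma}

\begin{proof}
If there were such a sublist, the third divided difference of $G$ at these four nodes would vanish. (Repeated nodes are interpreted through derivatives, as usual.)
By \eqref{eq:rep}, $G$ is a polynomial of degree at most two plus $\int\rho(t)(s+d)^2(t+s)^{-1}dt$, and
\[
 \frac{(s+d)^2}{t+s}=s+2d-t+\frac{(t-d)^2}{t+s}.
\]
A divided difference is a finite combination of values and derivatives, so it can be taken under the integral.
The third divided difference annihilates quadratic polynomials, and at nodes $s_1,\dots,s_4$ it sends $(t+s)^{-1}$ to $-\prod_j(t+s_j)^{-1}$. Therefore
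\begin{equation}
 G[z_1,\bar z_1,z_2,\bar z_2]=-\int_{\bbR\setminus U}\frac{\rho(t)\,(t-d)^2}{|t+z_1|^2\,|t+z_2|^2}\,dt<0,
\end{equation}
a contradiction.
\end{proof}

\begin{remark}
When $R(d)<0$, formula \eqref{eq:rep} says that $-F(s)/(s+d)$ is a generalized Nevanlinna function with one negative square.
Lemma~\ref{lem:pairs} is an elementary form of the known fact that such a function has a single generalized zero of nonpositive type; see \cite{SWW} and the work of Krein and Langer cited there.
\end{remark}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. The family $\Sigma_0$ consists of $r_0+1$ simple real eigenvalues.
For $n\ge1$, the family $\Sigma_n$ consists of $r_n+2$ eigenvalues counted with multiplicity, and exactly one of the following holds:
\begin{enumerate}
\item[(a)] all of them are real and simple;
\item[(b)] two of them form a simple non-real pair $\lambda_n\in\bbC_+$, $\bar\lambda_n$, and the others are real and simple;
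\item[(c)] all of them are real, one has multiplicity two or three, and the others are simple.
\end{enumerate}
\end{theorem}

\begin{proof}
We read the multiplicities from \eqref{eq:factor}.
If $\xi$ jumps at $t$, exactly one of the two terms of \eqref{eq:Delta} vanishes at $-t$, so $-t$ is not an eigenvalue.
At any other real point, $E(-t)$ is finite and has the sign of $(-1)^{\xi(t)}$.
There the last factor of \eqref{eq:factor} vanishes exactly when $\xi(t)$ is even and $R(t)=0$. The factor $\psi(H,\cdot)$ vanishes, to first order, exactly when $t$ is resonant.

Let $n\ge1$. On $J_n$ we have $\xi\in\{k-1,k,k+1\}$, and on $\Omega$ the last factor of \eqref{eq:factor} equals $e^F-1$.
So $\Sigma_n$, as a list with multiplicities, consists of the zeros of $F$, one copy of $-d_k$ if $d_k$ is resonant, and one copy of $-d_{k-1}$ if $d_{k-1}$ is resonant.
By Lemma~\ref{lem:count} this list has $r_n+2$ entries.
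The entry $-d_{k-1}$, if present, lies outside $\Omega$ and is simple. The remaining entries form a sublist of the zeros of $G$.
Lemma~\ref{lem:pairs} now excludes two non-real pairs, a repeated non-real pair, a non-real pair together with a multiple real eigenvalue, two multiple real eigenvalues, and a real eigenvalue of multiplicity four or more. Only (a), (b) and (c) remain.

The family $\Sigma_0$ is real by Lemma~\ref{lem:proper}, and $J_0$ contains no resonant number.
The interior of $\{\xi=0\}$ consists of $(-\infty,a_1)$ and of $r_0$ intervals that run from a downward jump to an upward jump.
On this set \eqref{eq:Phi} gives $R'(t)=-\tau_0-\int_0^\infty\xi(u)(u-t)^{-2}du<0$.
So each of these $r_0+1$ intervals contains exactly one zero of $R$, and that zero is simple. In the first interval it is $t=0$.
\end{proof}

Theorem~\ref{thm:main} accounts for the two kinds of branches found numerically in \cite{FVM}.
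Each winding number $n\ge1$ contributes two eigenvalues, which may be real or complex. Each level $b_j$ of the region below the reset contributes one more, and never raises the number of non-real eigenvalues in a family above two.
The proof also explains the label of a real eigenvalue. Except at a resonant $-d_{2n-1}$, the adjoint eigenfunction of a real member of $\Sigma_n$ has exactly $2n$ zeros in $[H,\theta)$.

\subsection{Order of the exceptional points}

We call $\Sigma_n$ \emph{oscillatory} when (b) holds.

\begin{corollary}\label{cor:EP}
Assume \eqref{eq:ass}. Every non-real eigenvalue of $\matT$ is simple, and every real eigenvalue has multiplicity at most three, or at most two if $\alpha=H$.
The set of $(\mu,D,\tau_0)$ for which $\Sigma_n$ is oscillatory is relatively open, and $\lambda_n$ is a single-valued real-analytic function on it.
\end{corollary}

\begin{proof}
The bounds follow from Theorem~\ref{thm:main}, since $r_n=0$ when $\alpha=H$.
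By \eqref{eq:winding}, $\Phi$ is analytic in $s$ and in the parameters. The implicit function theorem applies to $\Phi(s)=2\pi in$, whose solution in $\bbC_+$ is simple and unique.
\end{proof}

The value three cannot be lowered for any winding number $n\ge1$.

\begin{proposition}\label{prop:triple}
For every $n\ge1$ there is a neuron with constant positive drift, $\alpha<H$ and $\tau_0>0$ for which $\Sigma_n$ contains an eigenvalue of multiplicity three.
\end{proposition}

The construction is given in Appendix~\ref{app:triple}.

\section{Real-to-complex transitions}\label{sec:transitions}

We now ask which of the alternatives in Theorem~\ref{thm:main} occurs for given parameters.

\subsection{Effect of the refractory period}

The central interval $I_n$ does not depend on $\tau_0$, and $\log|E(-t)|\to-\infty$ at both of its ends. We can therefore define
\begin{equation}\label{eq:taustar}
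 \tau_n^*=\max_{t\in I_n}\ \frac1t\log\left|\frac{\psi(\theta,-t)}{\psi(H,-t)}\right|\ \ge\ \frac{c_{2n}}{d_{2n}} .
\end{equation}
The inequality follows from Lemma~\ref{lem:xi} by taking $t=d_{2n}$. The number $\tau_n^*$ may be negative. When it is nonnegative, it is the refractory period at which $\Sigma_n$ first becomes oscillatory.

\begin{theorem}\label{thm:tau}
Assume \eqref{eq:ass} and let $n\ge1$.
\begin{enumerate}
\item If $\tau_0\le\tau_n^*$, then $\Sigma_n$ is real. If $\tau_0=\tau_n^*$, it contains a defective eigenvalue. If $\tau_0<c_{2n}/d_{2n}$, all its members are simple.
\item If $\tau_n^*\ge0$, then $\Sigma_n$ is oscillatory for all $\tau_0>\tau_n^*$ close enough to $\tau_n^*$. If $r_n=0$, then $\Sigma_n$ is oscillatory if and only if $\tau_0>\tau_n^*$.
\item $\Sigma_n$ is oscillatory for fixed $n$ and all large $\tau_0$, and for fixed $\tau_0>0$ and all large $n$. In both limits $\tau_0\lambda_n/n\to2\pi i$.
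\end{enumerate}
\end{theorem}

\begin{proof}
If $\tau_0\le\tau_n^*$, then $\max_{I_n}R\ge0$, so $R$ has at least two zeros in $I_n$ counted with multiplicity. It also has a zero in each lateral interval. By Lemma~\ref{lem:count} these account for all the zeros of $F$.
If $\tau_0=\tau_n^*$, then $\max_{I_n}R=0$, and a maximum point $t_*$ is a multiple zero.
If $\tau_0<c_{2n}/d_{2n}$, then $R(d_{2n})>0$, and the second part of Lemma~\ref{lem:count} applies. This proves statement 1.

If $\tau_0>\tau_n^*$, then $R<0$ on $I_n$. For $\tau_0$ close to $\tau_n^*$, Rouch\'e's theorem gives zeros of $F$ near $-t_*$, and they cannot be real.
If $r_n=0$, then $U=I_n$, so neither zero of $F$ is real for any $\tau_0>\tau_n^*$. This proves statement 2.

For statement 3, put $g(s)=\int_0^\infty\xi(t)\,t^{-1}(t+s)^{-1}dt$. In the sector $\pi/4\le\arg s\le3\pi/4$, $g$ is bounded and tends to $0$ at infinity, by dominated convergence.
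By \eqref{eq:Phi},
\[
 \frac1n\,\Phi\Big(\frac{nz}{\tau_0}\Big)=z+\frac z{\tau_0}\,g\Big(\frac{nz}{\tau_0}\Big).
\]
In either limit the right side tends to $z$ uniformly on $|z-2\pi i|\le1$. By Hurwitz's theorem it takes the value $2\pi i$ at a point tending to $2\pi i$.
\end{proof}

The numerical results of \cite{FVM} suggest that refractoriness favors oscillations. Statement 2 makes this exact when $r_n=0$, and hence for all families when $\alpha=H$. In general the transition can be undone.

\begin{proposition}\label{prop:reentry}
Let $A+\mu\equiv0$, $D=1$, $\alpha=0$, $H=1$, and let $\theta<5$ be close enough to $5$.
Then $0\le\tau_1^*<0.66$, and $\Sigma_1$ is real at $\tau_0=0.7$.
Thus, as $\tau_0$ increases from $0$, the family $\Sigma_1$ is first real, then oscillatory, later real again, and eventually oscillatory.
\end{proposition}

The proof is in Appendix~\ref{app:reentry}.

\subsection{Effect of the drift}

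Without refractoriness, the decisive quantity is the integrated drift between reset and threshold,
\begin{equation}
 \varepsilon=\frac1{2D}\int_H^\theta\big(A(v)+\mu\big)\,dv=\frac12\log\frac{w(\theta)}{w(H)} .
\end{equation}
The substitution $u=\sqrt w\,f$ turns $\matL^*f=sf$ into
\begin{equation}\label{eq:liouville}
 Du''=(q+s)u,\qquad q=\frac{(A+\mu)^2}{4D}+\frac{A'}2 .
\end{equation}
With $u_k=\sqrt w\,\chi_k$, definition \eqref{eq:defs} becomes
\begin{equation}\label{eq:ck}
 c_k=-\varepsilon+\log\left|\frac{u_k'(H)}{u_k'(\theta)}\right| .
\end{equation}

\begin{theorem}\label{thm:drift}
Assume \eqref{eq:ass} with $\tau_0=0$.
\begin{enumerate}
\item If $A+\mu\le0$ on $[H,\theta]$, the spectrum is real, whatever the drift below the reset.
\item If $\varepsilon<0$, there are at most finitely many non-real eigenvalues.
\item If $\varepsilon>0$, there are infinitely many non-real eigenvalues.
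\end{enumerate}
\end{theorem}

\begin{proof}
For statement 1 we use the classical Sonin--P\'olya argument. The eigenvalue equation gives
\[
 \big[D(w\chi_k')^2+d_kw^2\chi_k^2\big]'=2d_k\,ww'\chi_k^2\le0\qquad\text{on }[H,\theta].
\]
Comparing the endpoints gives $c_k\ge0$. Hence $\tau_n^*\ge0$ for every $n$, and Theorem~\ref{thm:tau} applies.

For the other two statements write $s=-D\omega^2$. We use the standard large-$\omega$ estimates for \eqref{eq:liouville}, which hold because $q$ is continuous.
For real $\omega\to\infty$, the solution with $u(H)=0$ and $u'(H)=1$ satisfies $\omega u(\theta)=\sin\omega(\theta-H)+O(1/\omega)$ and $u'(\theta)=\cos\omega(\theta-H)+O(1/\omega)$.
Along the Dirichlet eigenvalues this forces $|u'(\theta)|\to1$, so $c_k\to-\varepsilon$.
If $\varepsilon<0$, all but finitely many families are therefore real.

Put $L=\theta-\alpha$ and $\ell=H-\alpha$. Uniformly for bounded $\Im\omega$ we have $\sqrt{w(v)}\,\psi(v,-D\omega^2)=\cos\omega(v-\alpha)+O(1/|\omega|)$. Hence
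\[
 \sqrt{w(\theta)}\,\Delta(-D\omega^2)=h(\omega)+O(1/|\omega|),\qquad h(\omega)=\cos L\omega-e^{\varepsilon}\cos\ell\omega .
\]
Let $\varepsilon>0$. Then $h(0)<0$, and $h(iy)\to+\infty$ as $y\to\infty$ because $L>\ell$. So $h(iy_0)=0$ for some $y_0>0$.
By Dirichlet's approximation theorem there are real $\omega_j\to\infty$ with $e^{iL\omega_j}\to1$ and $e^{i\ell\omega_j}\to1$.
Then $\sqrt{w(\theta)}\,\Delta(-D(\omega_j+z)^2)\to h(z)$ locally uniformly, and Hurwitz's theorem gives zeros $z_j\to iy_0$.
The eigenvalues $-D(\omega_j+z_j)^2$ tend to infinity and are non-real for large $j$.
\end{proof}

\subsection{The threshold for LIF neurons}

For the LIF model, $A(v)=-v$, we have
\begin{equation}
 \varepsilon=\frac{(\theta-H)(2\mu-H-\theta)}{4D},
\end{equation}
which changes sign at the midpoint $\mu=(H+\theta)/2$.
Theorem~\ref{thm:drift} does not decide whether the spectrum is real for $H<\mu\le(H+\theta)/2$, where the drift changes sign between reset and threshold.
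The following property of Weber's equation, proved in Appendix~\ref{app:weber}, closes this gap.

\begin{lemma}\label{lem:weber}
Let $\kappa>0$ and let $u$ be a real solution of $u''+(\kappa-x^2/4)u=0$ on $\bbR$. If $u(x_1)=u(x_2)=0$ and $|x_1|\le|x_2|$, then $|u'(x_1)|\ge|u'(x_2)|$.
\end{lemma}

\begin{theorem}\label{thm:LIF}
Assume \eqref{eq:ass} with $A(v)=-v$. The spectrum of $\matT$ is real if and only if
\begin{equation}
 \tau_0=0\qquad\text{and}\qquad\mu\le\frac{H+\theta}2 .
\end{equation}
Otherwise there are infinitely many non-real eigenvalues.
Moreover, for $n\ge1$, all members of $\Sigma_n$ are real and simple whenever
\begin{equation}\label{eq:LIFbound}
 \tau_0\,d_{2n}<\frac{(\theta-H)(H+\theta-2\mu)}{4D}.
\end{equation}
In particular, there are no exceptional points when $\tau_0=0$ and $\mu<(H+\theta)/2$.
\end{theorem}

\begin{proof}
In the variable $x=(v-\mu)/\sqrt D$, equation \eqref{eq:liouville} at $s=-d_k$ is Weber's equation with $\kappa=d_k+\frac12$.
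If $\mu\le(H+\theta)/2$, then $|H-\mu|\le|\theta-\mu|$. Lemma~\ref{lem:weber} and \eqref{eq:ck} give $c_k\ge-\varepsilon\ge0$ for every $k$.
By statement 1 of Theorem~\ref{thm:tau}, the spectrum is then real for $\tau_0=0$, and $\Sigma_n$ is real and simple under \eqref{eq:LIFbound}.
If $\tau_0>0$, infinitely many non-real eigenvalues exist by statement 3 of Theorem~\ref{thm:tau}.
If $\tau_0=0$ and $\mu>(H+\theta)/2$, they exist by statement 3 of Theorem~\ref{thm:drift}.
\end{proof}

This proves the numerical observation of \cite{FVM,MV} and shows that it is sharp. The threshold depends neither on the noise level nor on the position of the reflecting barrier.

\subsection{Ordering of the timescales}

For a Markov chain on a single cycle, modes with larger winding number decay faster \cite{KOI}. This ordering can fail for $\matT$ by an arbitrary amount.

\begin{proposition}\label{prop:slow}
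For every $N\ge1$ there is a neuron with constant negative drift, $\alpha<H$ and $\tau_0=1$ with the following property.
For some $n>N$ the family $\Sigma_n$ is oscillatory, and $\Re\lambda_n>\Re\lambda$ for every nonzero real eigenvalue $\lambda$ and every $\lambda\in\Sigma_1\cup\dots\cup\Sigma_N$.
\end{proposition}

The example, given in Appendix~\ref{app:slow}, is a bursting neuron. After each refractory period it either fires almost at once or is trapped below the reset for a nearly exponential time.

\section{Discussion}

We have determined the possible multiplicities of real and non-real eigenvalues of the evolution operator of \cite{FVM}.
Oscillatory modes cannot collide away from the real axis, and Jordan chains have length at most three.
For spectral decompositions this means that the normalization $1/\Delta'(\lambda_n)$ is finite as long as the mode oscillates, and that at most two associated functions are ever needed at an eigenvalue.

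The classification also gives a way to check a numerical spectrum.
The size of each family is determined by two self-adjoint problems, and its real members lie in a known interval. Its oscillatory member, if there is one, is the unique solution of $\Phi(s)=2\pi in$ in $\bbC_+$.
One can therefore verify that no member of a family has been missed.
Proposition~\ref{prop:slow} shows, however, that no fixed number of families contains the slowest mode for all models.

Our results concern uncoupled populations with stationary input and a finite reflecting barrier. They do not cover the poles of a recurrent network, or distributed resets and refractory times.
The examples in Propositions~\ref{prop:triple}, \ref{prop:reentry} and \ref{prop:slow} have constant drift, and we have not determined which of these three phenomena occur for the LIF neuron.

\appendix

\section{A monotone amplitude for Weber's equation}\label{app:weber}

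\begin{proof}[Proof of Lemma~\ref{lem:weber}]
Let $u_e$ and $u_o$ be the even and odd solutions with $u_e(0)=u_o'(0)=1$. The square of any solution satisfies
\begin{equation}\label{eq:third}
 Z'''+(4\kappa-x^2)Z'-xZ=0 .
\end{equation}
An even power series $Z=\sum_{j\ge0}z_jx^{2j}$ solves \eqref{eq:third} exactly when
\begin{equation}\label{eq:rec}
 (2j-1)z_{j-1}=8\kappa j\,z_j+2j(2j+1)(2j+2)\,z_{j+1},\qquad j\ge1 .
\end{equation}
We construct a nonnegative solution of this recurrence.
For $N\ge1$, start from $z_{N+1}=0$ and $z_N=1$, solve \eqref{eq:rec} backwards for $j=N,\dots,1$, and rescale so that $z_0=1$.
All terms are nonnegative, and so \eqref{eq:rec} gives
\[
 z_1\le\frac1{8\kappa},\qquad z_{j+1}\le\frac{z_{j-1}}{(2j+1)(2j+2)}\quad(1\le j\le N).
\]
These bounds do not depend on $N$. A diagonal subsequence converges to a nonnegative solution of \eqref{eq:rec} with $z_0=1$ that obeys the same bounds.
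The corresponding $Z$ is entire. On $\bbR$ it is positive and nondecreasing in $|x|$.

Comparing $Z$, $Z'$ and $Z''$ at $0$ shows that $Z=u_e^2+(\kappa+z_1)u_o^2$.
Write $u=C_eu_e+C_ou_o$. Since $u_eu_o'-u_e'u_o=1$, at any zero $x$ of $u$ we have $C_e=-u'(x)u_o(x)$ and $C_o=u'(x)u_e(x)$. Hence
\[
 u'(x)^2Z(x)=C_o^2+(\kappa+z_1)C_e^2
\]
has the same value at all zeros of $u$. The lemma follows from $0<Z(x_1)\le Z(x_2)$.
\end{proof}

\section{Neurons with constant drift}

Throughout this appendix $D=1$ and $\alpha=0$.

\subsection{An exceptional point of order three}\label{app:triple}

\begin{proof}[Proof of Proposition~\ref{prop:triple}]
Let $A+\mu\equiv2\beta$ with $\beta>0$, and write $s=-\beta^2-\omega^2$. Then
\[
 \psi(v,s)=e^{-\beta v}\,\frac{\sin(\omega v+\phi(\omega))}{\sin\phi(\omega)},\qquad\phi(\omega)=\arctan\frac\omega\beta .
\]
Choose $H=\pi-\phi(1)$ and $\theta=H+2\pi n$, so that $d_{2n}=1+\beta^2$. Put $\eta=\omega-1$, which is a local coordinate near $s=-d_{2n}$, and
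\[
 Y=\omega H+\phi(\omega)-\pi=P\eta-B\eta^2+O(\eta^3),\qquad P=H+\frac\beta{1+\beta^2},\quad B=\frac\beta{(1+\beta^2)^2}.
\]
Let $K=\exp\big(2\pi n\beta+\tau_0(1+\beta^2)\big)$. Near $\eta=0$, up to a nonvanishing factor, $\Delta$ equals
\begin{multline*}
 \sin(Y+2\pi n\eta)-Ke^{\tau_0(2\eta+\eta^2)}\sin Y\\
 =(P+2\pi n-KP)\,\eta+\big(B(K-1)-2\tau_0KP\big)\,\eta^2+O(\eta^3).
\end{multline*}
Both coefficients vanish if
\begin{equation}\label{eq:triple}
 \tau_0=\frac{\pi nB}{P(P+2\pi n)},\qquad\log\Big(1+\frac{2\pi n}P\Big)=2\pi n\beta+\tau_0(1+\beta^2).
\end{equation}
The first equation defines $\tau_0>0$ as a continuous function of $\beta$.
Since $\pi/2<P<\pi+\frac12$, the left side of the second equation stays between two positive constants. Its right side tends to $0$ as $\beta\to0$ and to $\infty$ as $\beta\to\infty$.
So \eqref{eq:triple} has a solution $\beta>0$. For this value $-d_{2n}\in\Sigma_n$ has multiplicity at least three, and exactly three by Theorem~\ref{thm:main}.
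\end{proof}

\subsection{A mode that returns to the real axis}\label{app:reentry}

\begin{proof}[Proof of Proposition~\ref{prop:reentry}]
Here $E(-z^2)=\cos\theta z/\cos z$ and $c_k=0$, so $\tau_1^*\ge0$. The auxiliary spectra are
\[
 \sqrt{a_j}=\frac{(2j-1)\pi}{2\theta},\qquad\sqrt{b_j}=\frac{(2j-1)\pi}2,\qquad\sqrt{d_k}=\frac{k\pi}{\theta-1}.
\]
For $\theta$ slightly below $5$ we have $d_1<a_2<b_1<a_3<d_2<a_4<d_3<b_2$.
Thus $r_1=1$, the central interval is $(a_3,a_4)$, and the lateral interval is $(a_2,b_1)$.

On the central interval put $x=z-\sqrt{a_3}\in(0,\pi/\theta)$. Since $x<z-\pi/2<\pi/2$,
\[
 |\cos\theta z|=\sin\theta x\le\theta\sin x<5\sin(z-\pi/2)=5\,|\cos z| .
\]
Hence $\tau_1^*\le4\pi^{-2}\log5<0.66$.

Now let $\tau_0=0.7$, and take first $\theta=5$.
At $z=2\pi/5$ we have $R(z^2)=\log(1+\sqrt5)-0.7\,(2\pi/5)^2>0.06$.
As $z\uparrow\pi/2$ we have $R(z^2)\to\log5-0.7\,(\pi/2)^2<-0.1$, so $R(z_1^2)<0$ for some $z_1\in(2\pi/5,\pi/2)$.
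The signs at $2\pi/5$ and $z_1$ persist for $\theta$ close to $5$.
For such $\theta<5$, $R$ tends to $-\infty$ at $a_2$ and to $+\infty$ at $b_1$, and so it has three zeros in $(a_2,b_1)$.
By Theorem~\ref{thm:main} they exhaust $\Sigma_1$. The last assertion follows from Theorem~\ref{thm:tau}.
\end{proof}

\subsection{A slowest mode with large winding number}\label{app:slow}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $A+\mu\equiv-\beta$ with $\beta>1$, and define $H$ and $\theta$ by $e^{\beta H}=\beta^2$ and $e^{\beta\theta}=4\beta^2$.
If $\zeta_\pm$ are the roots of $\zeta^2-\beta\zeta=s$, then
\[
 \psi(v,s)=\frac{\zeta_+e^{\zeta_-v}-\zeta_-e^{\zeta_+v}}{\zeta_+-\zeta_-}.
\]
For bounded $s$ and $\beta\to\infty$ we have $\zeta_-=-s/\zeta_+=O(1/\beta)$ and $\zeta_+=\beta-\zeta_-$, while $\theta\to0$.
Hence $\psi(H,s)\to1+s$ and $\psi(\theta,s)\to1+4s$ locally uniformly. It follows that
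\[
 \Delta(s)\to\Delta_\infty(s)=1+4s-e^{-s}(1+s),\qquad\Phi(s)\to\Phi_\infty(s)=s+\log\frac{1+4s}{1+s},
\]
locally uniformly on $\bbC$ and on $\bbC_+$ respectively.

For $j\ge1$ consider the map $s\mapsto2\pi ij-\log\frac{1+4s}{1+s}$ on $\{\Im s\ge\pi\}$.
The logarithm has imaginary part in $(0,\pi)$, and its derivative has modulus at most $3/(4\pi^2)$. So the map is a contraction of this half-plane.
Its fixed point $s_j$ satisfies $\Phi_\infty(s_j)=2\pi ij$, $\Im s_j>(2j-1)\pi$ and
\[
 e^{\Re s_j}=\frac14\,\frac{|s_j+1|}{|s_j+1/4|}\le\frac14\Big(1+\frac3{4\pi}\Big)<e^{-1}.
\]
Thus $\Re s_j<-1$, which gives $|s_j+1|<|s_j+1/4|$. The same identity then shows that $\Re s_j<-\log4$ for every $j$, and that $\Re s_j\to-\log4$ as $j\to\infty$.

The only zero of $\Delta_\infty$ in $[-\log4,0]$ is the simple zero at $0$.
Indeed, $e^s(1+4s)/(1+s)$ is strictly increasing on $(-\frac14,0]$ and exceeds $4e^s\ge1$ on $[-\log4,-1)$, while $\Delta_\infty<0$ on $[-1,-\frac14]$.

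Choose $x_0<-\log4$ so close to $-\log4$ that $\Re s_j<x_0$ for $j\le N$ and that $\Delta_\infty$ has no zero in $[x_0,0)$. Then choose $n>N$ with $\Re s_n>x_0$.
By Hurwitz's theorem, for large $\beta$ the function $\Delta$ has no zero in $[x_0,0)$, the families $\Sigma_1,\dots,\Sigma_N,\Sigma_n$ are oscillatory, and $\Re\lambda_j<x_0<\Re\lambda_n$ for $j\le N$.
There are no positive eigenvalues, since $\Phi>0$ on $(0,\infty)$.
By Theorem~\ref{thm:main}, $\lambda_j$ and $\bar\lambda_j$ are the only non-real members of $\Sigma_j$, which completes the proof.
\end{proof}

\end{document}
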